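\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Asymptotics for the VC Dimension of 1NN Prototype Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vapnik-Chervonenkis (VC) dimension of nearest-neighbour (1NN) classifiers with $m$ prototypes in $\R^d$ is known to be of order $dm\log m$ for $d\geq4$. We determine its leading constant. For every fixed $d\geq5$, the VC dimension is $(\lceil d/2\rceil-1+o(1))\,m\log_2m$ as $m\to\infty$. The upper bound holds in every dimension, with error term $O(m\log\log m)$, and allows additively weighted prototypes. The lower bound combines a random covering design with a geometrical copying construction. In particular, from dimension five onwards, passing from an odd dimension to the next even one does not change the leading term.
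\end{abstract}

\section{Introduction}
\label{introduction}

A family of two-class classifiers \emph{shatters} a finite set if it produces every labelling of that set, and its VC dimension is the greatest size of a shattered set. This number governs how many training examples are needed for distribution-free learning \citep{Blumer89}. It also measures storage: it is the number of arbitrary bits which a member of the family can hold, when the bits are read by classifying fixed points.

An edited nearest-neighbour classifier keeps $m$ labelled prototypes in $\R^d$ and gives each point the label of the closest one. \citet{GK} showed that the VC dimension $V(d,m)$ of these classifiers is at least linear in $m$ and, for fixed $d\geq3$, at most $O(m^2\log m)$. \citet{Anthony} proved that $V(d,m)=\Theta(dm\log m)$ for $d\geq4$. A prototype thus holds a number of bits of order $\log m$. We find this number asymptotically.

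\begin{theorem}
\label{main}
For every fixed $d\geq5$, as $m\to\infty$,
\begin{equation}
V(d,m)=\bigl(\lceil d/2\rceil-1+o(1)\bigr)\,m\log_2m .
\end{equation}
\end{theorem}

The theorem has two parts: 1) a lower bound for $d\geq5$ (Proposition \ref{lowerprop}), and 2) an upper bound for every $d$ (Proposition \ref{upperprop}). We do not obtain matching lower bounds for $d\leq4$.

Section \ref{framework} fixes the notation and section \ref{lit} describes earlier work. The lower bound is derived in section \ref{lower} and the upper bound in section \ref{upper}. Sections \ref{discussion} and \ref{conclusions} discuss and summarise the results. Two proofs are deferred to the appendices.

\section{1NN classifiers and shatter coefficients}
\label{framework}

Let $\mathrm{1NN}(d,m)$ be the set of functions $\R^d\to\{+1,-1\}$ given by the Euclidean nearest-neighbour rule with $m$ arbitrary labelled prototypes, so that $V(d,m)=\mathrm{VCdim}(\mathrm{1NN}(d,m))$. Ties go to the prototype listed first. Our construction never has a tie for nearest between prototypes of different labels. The \emph{shatter coefficient} $\mathcal S(n)$ is the largest number of labellings which this class produces on $n$ points.

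The function $V$ is non-decreasing in both arguments. By placing two shattered sets far apart, each with the finitely many prototype sets used to shatter it, we also have
\begin{equation}
\label{superadd}
V(d,m+m')\geq V(d,m)+V(d,m').
\end{equation}

Throughout, $d$ is fixed, implied constants may depend on it, and
\[
g=\lceil d/2\rceil-1 .
\]
We write $\log$ for the logarithm to base 2, $[n]=\{0,\dots,n-1\}$, and $x_+=\max(x,0)$.

\section{Related Work}
\label{lit}

\citet{GK} obtained $V(d,m)\geq dm+2-d$ by representing a convex polytope as the Voronoi cell of one prototype. Their upper bounds come from the shatter coefficient estimates of \citet{Devroye96}.

The closest work is that of \citet{Anthony}. Following an approach of \citet{Inaba}, he counts the outcomes of all distance comparisons. His Lemma 3.2 gives $\mathcal S(n)\leq m2^m(4enm/d)^{dm}$ when $n\binom m2\geq dm$, and hence $V(d,m)\leq(2d+o(1))m\log m$. His lower bound, which has an unspecified constant, combines the polytope representation with the theorem of \citet{CMK} that intersections of $m$ half-spaces have VC dimension $\Omega(dm\log m)$ for $d\geq4$.

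Several of our tools have earlier sources. The upper bound uses the $k$-set theorem of \citet{CS}, and a random sample in the manner of that paper. The digit addresses in section \ref{lower} are a version of the dyadic rectangles of \citet{PT}, which also underlie the result of \citet{CMK}. Lemma \ref{copying} is modelled on the projected products of polygons of \citet{Ziegler}, in which all axis-parallel lines of a high-dimensional grid become faces of a four-dimensional polytope. It also resembles the amalgamation constructions of Ne\v{s}et\v{r}il and R\"odl in Ramsey theory. Lemma \ref{randomlines} is an instance of the familiar fact that a random function has small discrepancy on the cylinder intersections of \citet{BNS}. Both lemmas are proved here.

\section{Lower bound}
\label{lower}

\begin{proposition}
\label{lowerprop}
For fixed $d\geq5$, $V(d,m)\geq(g-o(1))\,m\log m$.
\end{proposition}

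Each prototype will choose $g$ strings of digits, each holding about $\log m$ bits. To obtain the sharp constant, almost every bit of every choice must be converted into the label of a point, whatever labelling is requested. We first state a combinatorial result which does this for one digit. We then give the geometry needed to use it for all digits at once.

\subsection{A covering design}

A \emph{line} of direction $i$ in the grid $\Z_D^N$ is a set of $D$ points which agree outside coordinate $i$. A \emph{cell} is an element of the square array $[q]^2$.

\begin{proposition}
\label{design}
Fix $0<\eps<1/10$, let $k$ be sufficiently large, and put $q=2^k$. There are positive integers $N,D,M$, a set $T\subseteq\Z_D^N$, and a set $U$ of lines, each assigned to one cell, with the following properties.
\begin{enumerate}
\item[(a)] $|U|\geq(1-7\eps)\,kqM|T|$, \ $\log(M|T|)\leq4q^{42}$, \ and $|T|\geq q^2D^{N-1}$.
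\item[(b)] For every $Y\subseteq U$ there is a set $C\subseteq T\times[q]^2$ such that a line $u\in U$ of cell $c$ lies in $Y$ if and only if $(\tau,c)\in C$ for some $\tau\in u$. After at most $q^{-47}|T|$ \emph{exceptional} pairs are set aside, each $\tau$ is paired in $C$ with at most $M$ cells of any row and at most $M$ cells of any column.
\end{enumerate}
\end{proposition}
\begin{proof}
See appendix \ref{designproof}.
\end{proof}

Informally, each $\tau\in T$ chooses $M$ cells in each of $q$ rows, and each choice among $2^k$ cells accounts for nearly $k$ arbitrary labels.

\subsection{Geometrical preliminaries}

A \emph{system} consists of a finite set $I$ of \emph{candidates}, functions $\xi:I\to\R$ and $z_1,\dots,z_g:I\to\R^2$, and a finite list of \emph{queries}. A query is an expression
\begin{equation}
\label{query}
f=A(\xi)+v_1\cdot z_1+\dots+v_g\cdot z_g ,
\end{equation}
where $A$ is a quadratic polynomial with positive leading coefficient and $v_i\in\R^2$. It \emph{avoids plane $j$} if $v_j=0$. The system is \emph{pointed} if, for each $j$, some linear functional is positive on all the non-zero vectors $v_j$ of its queries.

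\begin{lemma}
\label{realisation}
The candidates and queries of a system can be placed in $\R^{2g+1}$ so that, whenever $f(p)<f(p')$, the query $f$ is strictly closer to $p$ than to $p'$.
\end{lemma}
\begin{proof}
Scaling $f$ and adding a constant, assume $A(\xi)=\xi^2-2s\xi$. Place $f$ at $X=(\delta s,-v_1/2,\dots,-v_g/2)$, and $p$ at $P=(\delta\xi(p),\delta^2z_1(p),\dots,\delta^2z_g(p))$. Then $\|X-P\|^2=\|X\|^2+\delta^2f(p)+O(\delta^4)$. Take $\delta>0$ small.
\end{proof}

The next lemma makes $D$ copies of the candidates. Any query may be confined to one copy. A query which avoids a chosen plane may instead be shared by all the copies.

\begin{lemma}
\label{copying}
Given a pointed system on $I$, an index $j$ and an integer $D\geq2$, there is a pointed system on $I\times\Z_D$ with the following queries.
\begin{enumerate}
\item[(i)] For each old query $f$ and each $t\in\Z_D$, a query $f^t$ with $f^t(p,t)=f(p)$ and $f^t(p,t')>1$ for all $p\in I$ and $t'\neq t$.
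\item[(ii)] For each old query $f$ avoiding plane $j$, a query $f^*$ with $|f^*(p,t)-f(p)|<0.1$ for all $p,t$.
\end{enumerate}
Moreover, $f^t$ avoids every plane which $f$ avoids.
\end{lemma}
\begin{proof}
See appendix \ref{copyproof}.
\end{proof}

\subsection{The shattered set}

\begin{proof}[Proof of Proposition \ref{lowerprop}]
We have $g\geq2$ and $2g+1\leq d$. Fix $\eps$, take the design of Proposition \ref{design}, put $Q=kq$, and let $1\leq J\leq q^{44}$.

\emph{Addresses.} The initial candidates are the tuples $(a,b^1,\dots,b^g)$ of strings in $[Q]^J$. Define
\[
\xi=\sum_{l=1}^Ja_l\delta^{J-l},\qquad y_i=\sum_{l=1}^Jb^i_l\delta^l,\qquad z_i=(y_i,y_i^2).
\]
An \emph{address} $\alpha$ consists of indices $1\leq i\leq g$ and $1\leq j\leq J$ and digits $\hat a_j,\dots,\hat a_J,\hat b_1,\dots,\hat b_j$. A candidate \emph{visits} $\alpha$ if $a_l=\hat a_l$ for $l\geq j$ and $b^i_l=\hat b_l$ for $l\leq j$. It \emph{guards} $\alpha$ if the same holds except that $b^i_j=\hat b_j+1$. Consider the query
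\[
f_\alpha=\delta^{-2(J-j)}\Bigl(\xi-\sum_{l\geq j}\hat a_l\delta^{J-l}\Bigr)^2
+\delta^{-2j}\Bigl(y_i-\sum_{l\leq j}\hat b_l\delta^l-\frac{\delta^j}3\Bigr)^2 .
\]
As $\delta\to0$, its value tends to $1/9$ at a visitor, to $4/9$ at a guard, and to a limit in $[1,\infty]$ at any other candidate. Fix $\delta>0$ so that these values are respectively below $0.15$, in $(0.4,0.5)$, and above $0.9$. The system is pointed, because $f_\alpha$ has a positive coefficient of $y_i^2$ and avoids every plane but the $i$th.

For $i=1,\dots,g$ in turn, apply Lemma \ref{copying} $N$ times with a plane other than the $i$th. This is where $g\geq2$ is needed. Each candidate acquires \emph{types} $\tau_1,\dots,\tau_g\in\Z_D^N$. Take an address $\alpha$ with first index $i$, a line $u$, and types $\hat\tau_{i'}$ for $i'\neq i$. Starting from $f_\alpha$, follow alternative (ii) at the free coordinate of $u$ in $\tau_i$, and alternative (i) at every other coordinate. Call a candidate \emph{eligible} for the resulting query if $\tau_i\in u$ and $\tau_{i'}=\hat\tau_{i'}$ for all $i'\neq i$. The values of this query are
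\begin{equation}
\label{levels}
\begin{cases}
\text{below }0.25&\text{at eligible visitors of }\alpha,\\
\text{in }(0.3,0.6)&\text{at eligible guards of }\alpha,\\
\text{above }0.8&\text{at all other candidates.}
\end{cases}
\end{equation}
Place all candidates and queries in $\R^d$ by Lemma \ref{realisation}.

\emph{The points.} A \emph{switch} is a choice of $i$ and $j$, digits $\hat a_{j+1},\dots,\hat a_J$ and $\hat b_1,\dots,\hat b_{j-1}$, types $\hat\tau_{i'}\in T$ for $i'\neq i$, and a residue $\rho\in[k-4]$. In a switch, the cell $(x,y)$ determines an address through $\hat a_j=kx+\rho$ and $\hat b_j=ky+\rho$. For each switch and each $u\in U$, take the query (\ref{levels}) given by $u$, the address of its cell, and the types of the switch. Put $m_0=M|T|^gQ^J$. The number of points taken is
\begin{equation}
\label{count}
g\,J\,Q^{J-1}|T|^{g-1}(k-4)\,|U|\ \geq\ (1-7\eps)\,gJ(k-4)\,m_0 .
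\end{equation}
We shall realise any labelling of them with $(1+o(1))m_0$ prototypes, as $k\to\infty$. In particular, the points are distinct.

In each switch, let $Y$ be the set of positively labelled lines and take $C$ from Proposition \ref{design}(b). A candidate \emph{serves} a pair $(\tau,c)$ of a switch if it visits the address of $c$, has $\tau_i=\tau$, and has the other types prescribed by the switch.

Call a pair of digits $(a,b)$ \emph{quiet} unless $a\bmod k\in[k-4]$ and $b\equiv a$ or $a+1\pmod k$. If $(a_j,b^i_j)$ is quiet, the candidate neither visits nor guards any address in use with indices $i,j$. Every pair containing the digit $Q-1$ is quiet.

\emph{Positive prototypes.} Fix $(\tau_1,\dots,\tau_g)\in T^g$, indices $i,j$, and digits $\hat a_{>j},\hat b_{<j}$. These data specify $k-4$ switches, one for each $\rho$. The non-exceptional pairs $(\tau_i,c)$ chosen in them give edges $(\hat a_j,\hat b_j)$ of a bipartite graph on two copies of $[Q]$, with maximum degree at most $M$. By K\H{o}nig's theorem the graph splits into $M$ matchings.

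Each matching leaves at least $4q$ vertices unmatched on each side, because four residues are unused. Each digit lies in at most $2q$ non-quiet pairs on its side. The quiet pairs between unmatched vertices therefore form a balanced bipartite graph in which every vertex is adjacent to at least half of the other side. By Hall's theorem, each matching extends by quiet pairs to a permutation of $[Q]$.

Now create one positive prototype for each $(\tau_1,\dots,\tau_g)\in T^g$, each $h\in[M]$ and each $a\in[Q]^J$. Define its digits recursively: $b^i_j$ is the image of $a_j$ under permutation number $h$ for these types and the data $i,j,a_{>j},b^i_{<j}$. For fixed types, $h$ and $i$, induction on $j$ shows that $a\mapsto(b^i_{<j},a_{\geq j})$ is a bijection of $[Q]^J$. These $m_0$ prototypes thus serve all the non-exceptional chosen pairs. They serve no other pair and guard no address in use.

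For each exceptional pair add a positive prototype which serves it, with all unconstrained digits equal to $Q-1$. It serves no other pair and guards no address in use. There are at most $gJq^{-47}m_0=o(m_0)$ such prototypes.

\emph{Negative prototypes.} Create one for each $i$, each $\tau_i\in\Z_D^N$ with coordinate sum zero, each choice of the other types in $T$, each $a\in[Q]^J$ and each $t\in[q]$. Its remaining digits are
\[
b^i_l=(a_l+kt+1)\bmod Q,\qquad b^{i'}_l=Q-1\quad(i'\neq i).
\]
None of these prototypes visits an address in use. Every line contains a point with coordinate sum zero, so every one of our points has an eligible negative guard. The number of negative prototypes is at most $gqD^{N-1}|T|^{g-1}Q^J\leq gm_0/q$.

By (\ref{levels}), a point is classified as positive exactly when it has an eligible positive visitor. By the choice of $C$, this happens exactly when its line lies in $Y$. The points are therefore shattered.

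\emph{Choice of parameters.} Given large $m$, put $L=\log m$. Let $q$ be the power of 2 with $L^{1/44}\leq q<2L^{1/44}$, and let $J=\lfloor(1-\eps)L/\log Q\rfloor$. Then $J\leq q^{44}$ and $J(k-4)=(1-\eps-o(1))L$. Also $\log m_0\leq(1-\eps)L+4gq^{42}$, so $m_0=o(m)$. Applying (\ref{superadd}) to $(1-o(1))m/m_0$ copies of the construction, we obtain from (\ref{count})
\[
V(d,m)\geq(1-8\eps-o(1))\,g\,m\log m .
\]
Since $\eps$ was arbitrary, the proposition follows.
\end{proof}

\section{Upper bound}
\label{upper}

We use two known counting results. The first is the standard bound on the number of faces of a hyperplane arrangement: $F$ linear forms in $p$ variables take at most
\begin{equation}
\label{signs}
\sum_{i\leq p}2^i\binom Fi\leq\bigl(2e\max(F,p)/p\bigr)^p
\end{equation}
sign vectors in $\{-,0,+\}^F$. The second is the $k$-set theorem.

\begin{lemma}[Clarkson and Shor]
\label{ksets}
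For fixed $h$ and $1\leq t\leq n$, half-spaces cut $O(n^{\lfloor h/2\rfloor}t^{\lceil h/2\rceil})$ distinct subsets of size at most $t$ from any $n$ points of $\R^h$.
\end{lemma}
\begin{proof}
See \citet{CS}. General position may be assumed, since every such subset survives a small perturbation.
\end{proof}

The points won by one prototype depend on all the other prototypes, so Lemma \ref{ksets} does not apply to them directly. We compare each prototype with a small random sample of the prototypes instead. The effect of the sample is cheap to describe, and it leaves few comparisons undecided.

\begin{lemma}
\label{growth}
For $m\leq n\leq m\log^2m$, we have $\log\mathcal S(n)\leq g\,m\log m+O(m\log\log m)$.
\end{lemma}
\begin{proof}
Let $X$ be a set of $n$ points. Represent the prototype $p_i$ by the affine function $\ell_i(x)=\|p_i\|^2-2p_i\cdot x+i\delta$. For small $\delta>0$ the values $\ell_i(x)$ are distinct at each $x\in X$, and the least identifies the winning prototype. Fix one labelled list of functions for each realisable labelling. Perturb $X$, preserving all these strict inequalities, so that any $d+1$ of its points are affinely independent.

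Consider one list. Choose $s=\lceil m/\log m\rceil$ of its functions independently and uniformly, and let $\psi$ be their minimum. Put
\[
A_i=\{x\in X:\ell_i(x)\leq\psi(x)\},\qquad c(x)=|\{i:x\in A_i\}| .
\]
For integers $t\geq0$ we have $\Pr(c(x)>t)\leq e^{-ts/m}$, so $\E\,c(x)^2=O(\log^2m)$. Fix a choice for which
\begin{equation}
\label{conflicts}
\sum_i|A_i|=\sum_xc(x)\leq\sum_xc(x)^2=O(m\log^4m).
\end{equation}
We describe the labelling in three stages.

\emph{Stage 1: the family $\mathcal F$ of all sets $\{x\in X:\ell(x)\leq\psi(x)\}$, with $\ell$ affine.} By Helly's theorem in the $(d+1)$-dimensional space of affine functions, $\mathcal F$ is determined by its traces on the $(d+2)$-point subsets of $X$. Such a subset has an affine dependence $\lambda$, unique up to scale. The restrictions to it of the functions $\psi-\ell$ are exactly the vectors $v$ with $\lambda\cdot v=\lambda\cdot\psi$. The trace therefore depends only on the sign of $\lambda\cdot\psi$.

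It follows that $\mathcal F$ is determined by the signs of at most $ns^2+(ns)^{d+2}$ fixed linear forms in the $(d+1)s$ coefficients of the sampled functions. The first $ns^2$ forms compare these functions at the points of $X$. The others express $\lambda\cdot\psi$ for each subset and each choice of minimising functions at its points. By (\ref{signs}) there are $2^{O(s\log m)}=2^{O(m)}$ possibilities for $\mathcal F$.

\emph{Stage 2: the multiset $\{A_1,\dots,A_m\}$ of members of $\mathcal F$.} The members of $\mathcal F$ are cut by half-spaces from the points $(x,\psi(x))\in\R^{d+1}$. Since $\lfloor(d+1)/2\rfloor=g+1$, Lemma \ref{ksets} shows that $|\mathcal F|\leq m^{O(1)}$, and that the number $n_0$ of members of size at most $\log^5m$ is at most $m^{g+1}(\log m)^{O(1)}$. By (\ref{conflicts}), only $O(m/\log m)$ of the $A_i$ are larger than $\log^5m$. The number of possible multisets is thus at most
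\[
2^{O(m)}\binom{n_0+m}{m}\leq m^{gm}(\log m)^{O(m)} .
\]
Renumber the prototypes so that the sets $A_i$ appear in a fixed order.

\emph{Stage 3: the winners and their labels.} The winner at $x$ is one of the indices $i$ with $x\in A_i$. It is determined by the signs of $\ell_i(x)-\ell_j(x)$ for $x\in A_i\cap A_j$. Stage 2 fixes this list of linear forms in $(d+1)m$ variables, and by (\ref{conflicts}) it has length $O(m\log^4m)$. By (\ref{signs}) there are $(\log m)^{O(m)}$ possible sign vectors. There are $2^m$ choices of prototype labels.

The product of the three counts gives the lemma.
\end{proof}

\begin{proposition}
\label{upperprop}
For every fixed $d$, $V(d,m)\leq g\,m\log m+O(m\log\log m)$.
\end{proposition}
\begin{proof}
For large $m$, Lemma \ref{growth} shows that no set of $\lfloor m\log^2m\rfloor$ points is shattered. If $V(d,m)\geq m$, apply the lemma with $n=V(d,m)$, for which $\log\mathcal S(n)=n$.
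\end{proof}

Propositions \ref{lowerprop} and \ref{upperprop} together prove Theorem \ref{main}.

\begin{remark}
\label{power}
Lemma \ref{growth} uses only that the $\ell_i$ are affine. Both propositions therefore hold also for classifiers which minimise $\|x-p_i\|^2+\omega_i$ with arbitrary real weights $\omega_i$, that is, for labelled power diagrams.
\end{remark}

\section{Discussion of the leading constant}
\label{discussion}

Counting all distance comparisons gives the constant $2d$, which is more than four times the true value. The proof of Lemma \ref{growth} accounts for the difference. Once a small sample of the prototypes is fixed, a further prototype has only about $m^{\lceil d/2\rceil}$ essentially different useful positions. The prototypes are also unordered, which removes a factor $m!$ and so subtracts one from the constant.

The capacity is consequently not proportional to the number of parameters. For each fixed $r\geq3$,
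\[
\lim_{m\to\infty}\frac{V(2r,m)}{V(2r-1,m)}=1,\qquad
\lim_{m\to\infty}\frac{V(2r+1,m)}{V(2r,m)}=\frac r{r-1}.
\]
Likewise, by Remark \ref{power}, giving each prototype a weight leaves the leading term unchanged for $d\geq5$. The lower bound requires very large $m$, and we make no claim about its accuracy for reference sets of practical size.

\section{Conclusions}
\label{conclusions}

\begin{table}[ht]
\caption{Bounds on the coefficient of $m\log_2m$ in $V(d,m)$, for fixed $d$ and $m\to\infty$.}
\label{results}
\centering
\begin{tabular}{cccc}
Type of bound&Dimensionality&From \citet{Anthony}&This paper\\
\hline
Lower&$d\geq5$&$\Omega(d)$&$\lceil d/2\rceil-1$\\
Upper&$d\geq2$&$2d$&$\lceil d/2\rceil-1$
\end{tabular}
\end{table}

Table \ref{results} collects the results. In every fixed dimension from five upwards, the VC dimension of 1NN classifiers with $m$ prototypes is now known up to a factor $1+o(1)$. For $d=3$ and $d=4$ we have the upper bound $(1+o(1))m\log_2m$, but have not shown that it is attained. In those dimensions our systems have a single plane, so none is free for use in Lemma \ref{copying}.

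\appendix
\section{Proof of Lemma \ref{copying}}
\label{copyproof}

Since the system is pointed, we may change basis in plane $j$ so that every non-zero $v_j$ has both entries positive. Write $z_j=(\zeta_1,\zeta_2)$. Translate $\xi$ so that every query has $A(\xi)=A_2\xi^2+A_1\xi+A_0$ with $A_1>0$. Neither change affects the values of the queries.

Identify $\Z_D$ with $[D]$. At the candidate $(p,t')$, keep $z_i(p)$ for $i\neq j$, and set
\[
\xi'=\xi(p)+t'\Theta,\qquad \zeta_1'=\xi(p)+\delta\zeta_1(p),\qquad \zeta_2'=\xi(p)^2-\delta\zeta_2(p).
\]
For a query $f$ with $v_j=(\beta_1,\beta_2)$, let $R=\sum_{i\neq j}v_i\cdot z_i$ and $\tilde A(x)=A(x)+(\beta_2x^2-\beta_1x)/\delta$. The polynomial $\tilde A$ has positive leading coefficient. Define
\[
f^t=\tilde A(\xi'-t\Theta)+(\beta_1\zeta_1'-\beta_2\zeta_2')/\delta+R .
\]
This equals $f(p)$ at $(p,t)$, and tends to infinity with $\Theta$ at $(p,t')$ for $t'\neq t$. It avoids every plane which $f$ avoids. If $v_j=0$, define also
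\[
f^*=\delta'\xi'^2+A_0+A_1\zeta_1'+A_2\zeta_2'+R .
\]
This differs from $f(p)$ by $\delta(A_1\zeta_1-A_2\zeta_2)+\delta'\xi'^2$. Choosing first $\delta>0$ small, then $\Theta$ large, and then $\delta'>0$ small gives (i) and (ii). Every new query which does not avoid plane $j$ has a positive coefficient of $\zeta_1'$, and the coefficients in the other planes are unchanged. The new system is therefore pointed. \qed

\section{Proof of Proposition \ref{design}}
\label{designproof}

We choose random lines, and then random types. We prove an inequality which guarantees progress for a greedy covering procedure, and finally balance the loads by the minimax theorem.

Notation is local to this appendix. Asymptotics refer to $k\to\infty$ with $\eps$ fixed. Put
\begin{gather*}
K=q^{12},\qquad N=q^2K,\qquad\delta=2^{-N^2},\qquad D=\delta^{-3},\qquad S=k^{20},\qquad\bar s=(S+1)/2,\\
\eta=q^{-\eps/4},\qquad\Delta=\eta q,\qquad M_0=q\bar s/\Delta,\qquad\theta=q^{-1+2\eps/3}.
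\end{gather*}
Divide the $N$ directions into $q^2$ \emph{blocks} of size $K$, one for each cell. A line is assigned to the cell of its direction.

\subsection{Choosing the lines}

For a set $X$ of lines, let $H(\tau)$ be the set of directions of the lines of $X$ through $\tau$.

\begin{lemma}
\label{randomlines}
There is a set $X$ of lines such that, for every non-empty set $H$ of directions:
\begin{enumerate}
\item[(i)] on each line of $X$ with direction in $H$, the fraction of points with $H(\tau)=H$ is within $\delta$ of $2^{1-N}$;
\item[(ii)] if $G=\bigcap_{i\in H}G_i$, where $G_i$ is any union of lines of direction $i$, then for uniform $\tau$
\[
\bigl|\Pr(\tau\in G,\ H(\tau)\subseteq H)-2^{|H|-N}\Pr(\tau\in G)\bigr|\leq\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Include each line independently with probability $1/2$. Let $h=|H|$, and consider a slice of $D^h$ points obtained by fixing the coordinates outside $H$. Within it, the events $H(\tau)\subseteq H$ depend on disjoint sets of lines, and each has probability $2^{h-N}$. The sets $G$ have at most $2^{hD^{h-1}}$ traces on the slice. By Hoeffding's inequality, the analogue of (ii) on the slice fails for a given trace with probability at most $2\exp(-2\delta^2D^h)$. There are at most $(2D)^N$ choices of $H$ and slice, and $\delta^2D=2^{N^2}$. A union bound, followed by averaging over slices, gives (ii) with probability $1-o(1)$.

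Given that a line belongs to $X$, the sets $H(\tau)$ at its $D$ points are independent and uniform among the sets containing its direction. The same inequality and a union bound give (i).
\end{proof}

Fix such an $X$. Let $\lambda$ be the law of the following random set of directions: independently in each block, choose a size uniformly from $\{1,\dots,S\}$, and then a uniform subset of that size. Give the grid the measure
\[
\mu(\tau)=2^N\lambda(H(\tau))\,D^{-N}.
\]
Given a colouring of $X$, the \emph{pattern} of $\tau$ is the set $H(\tau)$, with each direction coloured as its line through $\tau$. An \emph{urn law} is a probability law on patterns of the following kind. Each block has a fixed \emph{urn} of at least $K/3$ coloured directions. Independently in each block, a size $s\in\{1,\dots,S\}$ is chosen, each size having probability $(1\pm q^{-3})/S$, and a uniform $s$-subset of the urn is drawn.

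\begin{lemma}
\label{mixture}
For every colouring of $X$ with at most $q+3$ colours, the measure which $\mu$ induces on patterns is within $e^{-q^4}$, in $\ell^1$ norm, of a non-negative combination of urn laws of total weight $1+o(1)$.
\end{lemma}
\begin{proof}
Fix a pattern with non-empty direction set $H$. Let $G_i$ be the union of the lines of $X$ which have direction $i$ and the prescribed colour. By Lemma \ref{randomlines}(ii), the mass of the pattern is within $2^N\delta$ of $2^{|H|}\lambda(H)\Pr(\tau\in G)$.

Let $\nu_\tau$ give mass $2^{|H|}\lambda(H)$ to the restriction of the pattern of $\tau$ to $H$, for each $H\subseteq H(\tau)$. There are at most $(q+4)^N$ patterns, so the induced measure is within $(2q+8)^N\delta$ of the average of $\nu_\tau$ over uniform $\tau$.

Each $\nu_\tau$ is a product over blocks. If $H(\tau)$ has $n$ directions in a block, that factor gives equal masses to its $s$-subsets, with total $2^s\binom ns/\bigl(S\binom Ks\bigr)$ for $1\leq s\leq S$. This total is $(1+O(Sq^{-4}))/S$ if $|n-K/2|\leq Kq^{-4}$. When that condition holds in every block, $\nu_\tau$ is $1+o(1)$ times an urn law.

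It remains to bound the contribution of the other $\tau$. Lemma \ref{randomlines}(ii), with $G$ the whole grid, gives $\Pr(H(\tau)\subseteq H)$ to within $\delta$ for every non-empty $H$. M\"obius inversion shows that the differences $\Pr(H(\tau)=H)-2^{-N}$ all have the form $(-1)^{|H|}\kappa+O(2^N\delta)$, with one number $\kappa$. Lemma \ref{randomlines}(i), applied to $\{i\}$ and $\{i,i'\}$ on the lines of direction $i$, then gives $\kappa=O(2^N\delta)$. Thus $H(\tau)$ is within $O(4^N\delta)$ of uniform in $\ell^1$ norm. By Hoeffding's inequality the other $\tau$ have probability $O(q^2e^{-2q^4})$. Each $\nu_\tau$ has mass at most $2^{Sq^2}$, so the total error is at most $e^{-q^4}$.
\end{proof}

\subsection{Choosing the types}

Call a set of directions \emph{regular} if, in every row and every column of cells, its sizes in the $q$ blocks sum to $(1\pm1/k)q\bar s$ and at most $2q/S$ of them equal 1. By Hoeffding's inequality, regularity fails with probability at most $e^{-\sqrt q}$ under $\lambda$ and under any urn law. Let $\mu'$ be the restriction of $\mu$ to the points with $H(\tau)$ regular. Its total mass is $1+o(1)$, by Lemma \ref{mixture}.

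Put $Z=\Delta KD^{N-1}/(2\bar s)$. Include each $\tau$ in $T$ independently with probability $Z\mu'(\tau)$, which is at most $\Delta K2^N/D<1$. An \emph{option} $o=(\tau,c)$ consists of a type $\tau\in T$ and a cell. We also write $o$ for the set of lines of $X$ of cell $c$ through $\tau$, so $1\leq|o|\leq S$. Let $\deg u$ be the number of options containing the line $u$.

By Lemma \ref{randomlines}(i), every $u\in X$ has expected degree $(1+o(1))ZD^{1-N}\cdot2\bar s/K=(1+o(1))\Delta$. In the same way, the expected number of options equal to $\{u\}$ is $(1+o(1))\Delta/(S\bar s)$, which tends to infinity. Summing the expected degrees gives $|X|\Delta=(1+o(1))Zq^2\bar s$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have $|T|=(1+o(1))Z$, and there is $U\subseteq X$ with
\begin{equation}
\label{degrees}
\begin{gathered}
|U|=(1+o(1))\,qM_0|T|,\\
\deg u=(1+o(1))\Delta,\qquad|\{o:o=\{u\}\}|=(1+o(1))\frac{\Delta}{S\bar s}\qquad\text{uniformly for }u\in U .
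\end{gathered}
\end{equation}

A \emph{resource} is a type together with a row or a column of cells. Each type has $2q$ resources, each resource contains $q$ options, and each option lies in two resources. Given prices $P(R)$ on the resources, let $p(o)$ be the sum of the prices of the two resources of $o$.

A \emph{state} consists of sets $B\subseteq E\subseteq X$ and weights $w:X\to[0,1]$ vanishing outside $B$. In the application, $E$ is the set to be covered and $B$ is its uncovered part. Put $w(o)=\sum_{u\in o}w(u)$, $b(o)=|o\cap B|$, $v(o)=|o\setminus E|$, and
\[
r(b,v)=\log\frac{b+v}b+\eps,\qquad\varphi(o)=\frac{1+2\eps}k\,b(o)\,r(b(o),v(o)),
\]
with $\varphi(o)=0$ if $b(o)=0$. Prices in $[0,1]$ are \emph{blocking} for the state if $w(o)\leq p(o)$ for every option $o\subseteq E$.

\begin{lemma}
\label{key}
With probability $1-o(1)$, for every state with $E\subseteq U$ and all blocking prices,
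\begin{equation}
\label{keyineq}
\sum_ow(o)\leq\sum_op(o)\bigl(\varphi(o)+k^{16}\bigr)+4\eta\Delta|E|+q^{-150}|T| .
\end{equation}
\end{lemma}
\begin{proof}
First fix a state whose weights are multiples of $1/q$. It is a colouring of $X$ with at most $q+3$ colours. For a possible type $\tau$, define
\[
F(\tau)=\max_P\sum_{o\text{ of }\tau}\Bigl(w(o)-p(o)\bigl(\varphi(o)+k^{16}\bigr)-\eta|o\cap E|\Bigr).
\]
The maximum is over the prices $P\in[0,1]^{2q}$ which are blocking for the options of $\tau$, and is $-\infty$ if there are none. The value $F$ depends only on the pattern, and $F\leq Sq^2$. We claim that under every urn law
\begin{equation}
\label{mgf}
\E\,e^{\theta F}\leq1+q^{-300}.
\end{equation}

\emph{One cell.} Let $o$ be the draw in one block, and let $s'\leq S$ be its mean size. Let $\beta$ and $\omega$ be the fractions of the urn in $B$ and outside $E$. We construct a function $x\geq0$ of the draw, vanishing unless $o\subseteq E$, such that
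\begin{equation}
\label{tilt}
x\leq k^{O(1)}q^{1-\eps},\qquad\E[x\,w(o)]=\E\,w(o),\qquad\E\,x\leq\E\,\varphi(o)+k^{15}.
\end{equation}
If $\beta=0$, take $x=0$. Otherwise, for integers $s\geq j\geq1$ chosen below, let $\mathcal G$ be the event that $|o|=s$, $b(o)=j$ and $v(o)=0$. Put
\[
x=\frac{\beta s'}{j\Pr(\mathcal G)}\,\mathbf 1_{\mathcal G}.
\]
Given $\mathcal G$, the $j$ elements of $o\cap B$ are uniform in the part of the urn lying in $B$. This gives the equality in (\ref{tilt}). Also $\E\,x=\beta s'/j$.

If $\beta<k^{-5}$, take $s=j=1$. Then $\Pr(\mathcal G)\geq\beta/(2S)$, so $x\leq2S^2$, and $\E\,x\leq k^{15}$.

If $\beta\geq k^{-5}$, put $\rho=\beta/(\beta+\omega)$ and
\[
j=\Bigl\lfloor\frac{(1-\eps)k}{\log(1/\rho)+\eps}\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac j{\beta+\omega}\Bigr\rfloor .
\]
Here $j=\Omega(k/\log k)$ and $j\leq s\leq k^6/\eps\leq S$. The number $j$ is a mode of the binomial law with parameters $s$ and $\beta+\omega$. So $s$ draws with replacement give $b=j$ and $v=0$ with probability at least $\rho^j/(s+1)\geq q^{-1+\eps}/(S+1)$. Drawing without replacement changes this probability by at most $3S^2/K$, and the size $s$ has probability at least $1/(2S)$. This proves the bound on $x$.

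Next let $h(\beta,\omega)=\beta\,r(\beta,\omega)$, with $h(0,\omega)=0$. As $j\to\infty$, we have $\E\,x\leq(1+2\eps)s'h(\beta,\omega)/k$. The function $h$ is homogeneous of degree one. On the triangle $\beta,\omega\geq0$, $\beta+\omega\leq1$ it is H\"older continuous with exponent $1/2$, since its partial derivatives are $O(1+\log(1/\beta))$ and $O(1)$. Given $|o|=n$, the fractions $b(o)/n$ and $v(o)/n$ have means $\beta,\omega$ and variances at most $1/n$. Hence $\E\,h(b(o),v(o))\geq s'h(\beta,\omega)-O(S^{3/4})$. Since $S^{3/4}=k^{15}$, we get $\E\,x\leq\E\,\varphi(o)+O(k^{14})$. This completes (\ref{tilt}).

\emph{One type.} For blocking prices, $x\,(p(o)-w(o))\geq0$. Thus the summand of $F$ in cell $c$ is at most
\[
Y_c=(1-x)\,w(o)+p(o)\bigl(x-\varphi(o)-k^{16}\bigr)-\eta|o\cap E| .
\]
The sum of the $Y_c$ is affine in $P$, so $F\leq\max_{P\in\{0,1\}^{2q}}\sum_cY_c$. Fix $P\in\{0,1\}^{2q}$, with $|P|$ entries equal to 1. The $Y_c$ are then independent. Write $p_c$ for the price of the option in cell $c$, and $e_c=\E|o\cap E|\geq\E\,w(o)$. By (\ref{tilt}),
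\[
\E\,Y_c\leq-\tfrac12k^{16}p_c-\eta e_c,\qquad|Y_c|\leq k^{O(1)}q^{1-\eps},\qquad\E|Y_c|\leq k^{O(1)}(p_c+e_c).
\]
Now $k^{O(1)}\theta q^{1-\eps}=k^{O(1)}q^{-\eps/3}=o(\eta)$. The inequality $e^y\leq1+y+y^2$, valid for $|y|\leq1$, therefore gives $\E\,e^{\theta Y_c}\leq e^{-\theta p_c}$. Since $\sum_cp_c=q|P|$,
\[
\E\,e^{\theta F}\leq\sum_Pe^{-\theta q|P|}=\bigl(1+e^{-\theta q}\bigr)^{2q}.
\]
As $\theta q=q^{2\eps/3}$, this proves (\ref{mgf}).

\emph{All types and all states.} Lemma \ref{mixture}, (\ref{mgf}) and the bound on irregularity give
\[
\sum_\tau\mu'(\tau)\bigl(e^{\theta F(\tau)}-1\bigr)\leq2\bigl(q^{-300}+e^{-\sqrt q}\bigr)+e^{Sq^2-q^4}\leq q^{-200}.
\]
Over the random choice of $T$, it follows that $\E\exp\bigl(\theta\sum_{\tau\in T}F(\tau)\bigr)\leq\exp(Zq^{-200})$. The sum of $q^{-300|E|}$ over all states with weights in multiples of $1/q$ is
\[
\bigl(1+(q+2)q^{-300}\bigr)^{|X|}\leq\exp(Zq^{-200}),
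\]
because $|X|\leq q^2Z$. Also $Zq^{-200}\to\infty$. Markov's inequality and a union bound show that, with probability $1-o(1)$, all these states satisfy
\[
\sum_{\tau\in T}F(\tau)\leq\theta^{-1}\bigl(300|E|\ln q+3Zq^{-200}\bigr)\leq\eta\Delta|E|+q^{-150}|T| .
\]

Finally, take any state with $E\subseteq U$ and round its weights down to multiples of $1/q$. Blocking prices remain blocking. The rounding and the last term in the definition of $F$ together contribute at most $(1/q+\eta)\sum_{u\in E}\deg u\leq3\eta\Delta|E|$. This gives (\ref{keyineq}).
\end{proof}

Fix $T$ and $U$ satisfying (\ref{degrees}) and the conclusion of Lemma \ref{key}.

\subsection{Covering at given prices}

A \emph{cover} of $Y\subseteq U$ is a set of options whose union is exactly $Y$.

\begin{lemma}
\label{priced}
Let the prices lie in $[q^{-50},1]$ and have sum $W$. Every $Y\subseteq U$ has a cover of total price at most $(1+4\eps)M_0W/k$.
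\end{lemma}
\begin{proof}
Put $\Pi=M_0W$. For $u\in U$, let $\pi(u)$ be the average price of the options containing $u$, plus the average price of those equal to $\{u\}$. Regularity and (\ref{degrees}) give
\begin{equation}
\label{budgets}
\sum_op(o)|o|\leq(1+1/k)\Delta\Pi,\qquad\sum_{u\in U}\pi(u)\leq4\Pi .
\end{equation}
Let $A=\eta^{-1/2}$, choose $z$ uniformly in $[0,1)$, and divide $Y$ into the classes
\[
E_t=\{u\in Y:t/A<\pi(u)\leq t\},\qquad t\in\{A^{i+z}:i\in\Z\}.
\]
Since $q^{-50}\leq\pi(u)\leq4$, there are $O(1)$ non-empty classes, and each has $t\leq4A$. We cover them separately.

\emph{One class.} Let $E=E_t$ and $\Lambda=St$. Truncate the resource prices at $\Lambda$, and let $\tilde p$ be the resulting option prices. Start with $B=E$. At each stage give $u\in B$ the weight
\[
w(u)=\frac{1+2\eps}{k\deg u}\sum_{o\ni u}\tilde p(o)\,r(b(o),v(o))+\frac{\pi(u)}{k^2},
\]
and all other lines weight zero. As $r\leq\log S+1$, we have $w(u)\leq\pi(u)\leq t$, so $w(o)\leq\Lambda$. While some option $o\subseteq E$ has $\tilde p(o)<w(o)$, select it and remove its lines from $B$. Such an option meets $B$. It also has $\tilde p(o)<\Lambda$, so $p(o)=\tilde p(o)$.

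Consider the potential
\[
\Psi=\sum_o\tilde p(o)\sum_{i=1}^{b(o)}r(i,v(o)).
\]
Since $r$ is non-increasing in its first argument, removing a set of lines from $B$ lowers $\Psi$ by at least the sum, over these lines $u$, of $\sum_{o\ni u}\tilde p(o)\,r(b(o),v(o))$. The selected options therefore cost at most
\begin{equation}
\label{greedycost}
\frac{1+2\eps+o(1)}{k\Delta}\,\Psi_t+\frac{4\Pi}{k^2},
\end{equation}
where the initial value of the potential is
\[
\Psi_t=\sum_o\tilde p(o)\Bigl(\log\binom{|o|}{|o\cap E_t|}+\eps|o\cap E_t|\Bigr).
\]

When the procedure stops, divide the weights and truncated prices by $\Lambda$. The prices are then blocking, and Lemma \ref{key} applies. By the definition of the weights,
\[
\sum_ow(o)=\sum_o\tilde p(o)\varphi(o)+k^{-2}\sum_{u\in B}\pi(u)\deg u,
\]
so the lemma gives
\[
k^{-2}\sum_{u\in B}\pi(u)\deg u\leq k^{16}qW+4\eta\Delta\Lambda|E|+q^{-150}\Lambda|T| .
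\]
The right side is $O(k^{-4}\Delta\Pi)$. For the first term, use $\Delta\Pi=q\bar sW$. For the second, use $\Lambda|E|\leq SA\sum_{u\in E}\pi(u)\leq4SA\Pi$. For the third, use $\Lambda\leq q$ and $W\geq q^{-49}|T|$. Hence $\sum_{u\in B}\pi(u)=O(\Pi/k^2)$. Cover each remaining $u$ by an option equal to $\{u\}$, of price at most $\pi(u)$.

\emph{Summing over the classes.} Split the terms $(o,t)$ of $\sum_t\Psi_t$ into three groups.

If $2St<p(o)/k$, then $\tilde p(o)\leq p(o)/k$ and the term is at most $2p(o)|o|/k$. There are $O(1)$ classes, so these terms total $o(\Delta\Pi)$.

If $t>Ak\,p(o)$, then $p(o)<\pi(u)/k$ for $u\in E_t$. The term is at most $k^{-1}(\log S+1)\sum_{u\in o\cap E_t}\pi(u)$. By (\ref{degrees}) and (\ref{budgets}), these terms also total $o(\Delta\Pi)$.

Every other term is at most $(1+\eps)p(o)|o|$, and has $p(o)/(2Sk)\leq t\leq Ak\,p(o)$. For each $o$, the expected number of values $t$ in this interval is $\log_A(2SAk^2)=1+o(1)$.

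For some $z$, therefore, $\sum_t\Psi_t\leq(1+\eps+o(1))\Delta\Pi$. By (\ref{greedycost}), the whole cover costs at most $\bigl((1+2\eps)(1+\eps)+o(1)\bigr)\Pi/k\leq(1+4\eps)\Pi/k$.
\end{proof}

\subsection{Balancing the loads}

Put $M_1=(1+4\eps)M_0/k$ and $M=\lceil(1+6\eps)M_0/k\rceil$. Both lie between $q^{\eps/4}$ and $q$. Fix $Y\subseteq U$. The \emph{load} $n_R$ of a resource is the number of its options in a given cover, so the price of the cover is $\sum_RP(R)n_R$.

For any prices $P$ in $[0,1]$, apply Lemma \ref{priced} to the prices $\max(P,q^{-50})$. This gives a cover with
\[
\sum_RP(R)(n_R-M_1)\leq M_1q^{-50}\cdot2q|T|\leq2q^{-48}|T| .
\]
By the minimax theorem there is a random cover of $Y$ with
\[
\sum_R(\E\,n_R-M_1)_+\leq2q^{-48}|T| .
\]

For each cell, take the options of that cell from an independent copy of this random cover. The result is again a cover of $Y$, since a line lies only in options of its own cell. The expected loads are unchanged, and each load is now a sum of $q$ independent indicators. Thinning these indicators to have total mean at most $M_1$, and applying Chernoff's bound, we get
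\[
\E(n_R-M)_+\leq(\E\,n_R-M_1)_++q\,e^{-\Omega(M_1)} .
\]
Some cover $C$ therefore has $\sum_R(n_R-M)_+\leq q^{-47}|T|$. Setting aside at most this many options brings every load down to at most $M$. This proves (b).

For (a), equation (\ref{degrees}) gives $|U|=(1+o(1))\,kqM|T|/(1+6\eps)\geq(1-7\eps)kqM|T|$. Also $M|T|\leq qD^N=q\,2^{3q^{42}}$, and $|T|=(1+o(1))Z\geq q^2D^{N-1}$. \qed

\end{document}
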